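# Worst-Case Optimal Sparsity of Low-Rank Approximations: Real Factors, and Ternary Factors for Incoherent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse $X$ and $Y$ can be if $XDY^T$, with $D$ diagonal and of any order, is to match the rank-$K$ truncated SVD to relative accuracy $\epsilon$. For real factors and $K$ large in terms of $\epsilon$, the fraction of the SVD's storage that can always be saved is $\Theta(\epsilon^{2/5}/\log(1/\epsilon))$. With only $K$ columns it is $O(\epsilon^{2/3})$. For factors with entries in $\{-1,0,1\}$, we prove that $O(K\log(\mu/\epsilon))$ columns suffice, where $\mu$ is the coherence of the singular vectors, and that the product can keep rank at most $K$. When $\mu$ is polynomially bounded in $1/\epsilon$, the numbers of columns and of nonzeros are both worst-case optimal up to a constant. The lower bounds use explicit matrices of order exponential in $K$. The ternary upper bound is an existence result with a very large constant.

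## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have singular triplets $(u_j,\sigma_j,v_j)$ in decreasing order. By the Eckart–Young theorem, $A_K=\sum_{j\le K}\sigma_ju_jv_j^T$ is a best approximation of rank $K$ in the Frobenius norm. Its factors contain $K(m+n)$ real numbers.

To reduce this storage, Zhang, Zha and Simon [19] studied approximations $B=XDY^T$ with sparse real factors and diagonal $D$. They contrasted these with the *semidiscrete decomposition* (SDD) [13], whose factors are *ternary*, that is, have entries in $\{-1,0,1\}$. Their paper leaves two questions. How does discarding small entries of singular vectors compare with the best sparse factorization? Must ternary factors give up low rank, as they appear to in practice?

We study both questions under the accuracy requirement
$$\|A-B\|_F^2\le\|A-A_K\|_F^2+\epsilon^2\|A_K\|_F^2,\qquad 0<\epsilon\le\tfrac12. \tag{1.1}$$
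Write $k$ for the number of columns of $X$ and $Y$, and $s=\mathrm{nnz}(X)+\mathrm{nnz}(Y)$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

*Real factors.* Put $\psi(\epsilon)=\epsilon^{2/5}/\log(1/\epsilon)$. Every matrix admits (1.1) with
$$s\le\big(K-\lfloor c\psi(\epsilon)K\rfloor\big)(m+n).$$
An explicit matrix requires $s\ge(1-C\psi(\epsilon))K(m+n)$, whatever $k$ is. On that matrix, factors with at most $K$ columns save at most a fraction $C\epsilon^{2/3}$. In particular, $K$ steps of the algorithm in [19] do not attain the optimal order.

*Ternary factors.* Define the coherences
$$\mu_j=\sqrt{mn}\,\|u_j\|_\infty\|v_j\|_\infty\in[1,\sqrt{mn}\,].$$
For every $A$ and every $0<\theta\le\sigma_K$ there is an SDD $B$ of rank at most $K$ with
$$\|A-B\|_F^2\le\|A-A_K\|_F^2+K\theta^2,\qquad k\le C\sum_{j\le K}\log\frac{2\mu_j\sigma_j}{\theta}. \tag{1.2}$$
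Conversely, every spectrum with $\sigma_K\ge4\theta$ occurs in an explicit rank-$K$ matrix, with $\mu_j\le C(\sigma_j/\theta)^4$, for which both this $k$ and the resulting bound $s\le k(m+n)$ are optimal up to a constant. Some dependence of $k$ on coherence is necessary.

The matrices in the lower bounds have order exponential in $K$. Section 2 reviews earlier work and gives the constructions, and Section 3 analyzes their errors. Section 4 builds the multiplication tables needed for (1.2). Section 5 proves the lower bounds, Section 6 gives a variation, and Section 7 lists what remains open.

## 2. Sparse and ternary low-rank approximation

The algorithm SLRA of [19] repeatedly sparsifies a leading singular pair and deflates. Its analysis bounds the error in terms of the discarded mass, but does not bound $s$. Stewart [17] takes the factors from the columns and rows of $A$, at the price of a dense middle factor. Woodruff and Yasuda [18] give algorithms that compete with approximations of prescribed sparsity. Our problem is the extremal one:
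$$\min\{\mathrm{nnz}(X)+\mathrm{nnz}(Y)\mid D\text{ diagonal},\ XDY^T\text{ satisfies (1.1)}\}. \tag{2.1}$$

Decompositions with ternary, binary or sign factors are usually computed greedily [7, 13, 16]. One can instead round singular vectors to $b$ bits and multiply out their binary expansions, as in integer slicing for matrix products [1]. This uses order $b^2$ terms for each singular pair. Recursive fast multiplication reduces the count, but loses a constant factor at every level of recursion.

For multiplication in extensions of a finite field, Chudnovsky and Chudnovsky [6] obtained a linear count by evaluating on curves with many rational points. We use their idea over $\mathbb Q$, where the sizes of the values must also be controlled.

Our real construction is elementary. Two nearly equal entries in a row of the left factor can share a coefficient, at the cost of one more column in the right factor. This alone saves nothing, but the *choice* of the pair carries information. Enough such choices encode a further entry.

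**Algorithm R (real factors).** Assume $m\ge n$ and fix an integer $N\ge80$. Put $c_l=N(2/3)^{l-1}$, and let $\ell=O(\log N)$ be the least integer with $2c_\ell\le N^{-2}$.

1. [Rotate] Write $A_K=PV^T$, where $V=[v_1,\dots,v_K]O$ and $O$ is a uniformly random orthogonal matrix.
2. [Dictionary] Split the $K$ coordinates into $h=\lfloor K/(\ell N+1)\rfloor$ blocks and a remainder. Each block has one special coordinate, labeled $0$, and $\ell$ groups of $N$ coordinates. The columns of $\Phi$ are the unit vectors of all nonspecial coordinates and, for each block, the vectors $a_l=\mathbf 1_{\text{group }l}+c_le_0$.
3. [Encode] Rescale each nonzero row of $P$ to a vector $\xi$ whose length is an independent $\chi_{K+2}$ variable. Represent the remainder exactly. In each block set $\rho=\xi_0$, and for $l=1,\dots,\ell$ do the following.
   - Take the two closest entries of group $l$ in $[1,2]$ if $\rho\ge0$, or in $[-2,-1]$ if $\rho<0$. Let $\lambda_l$ be one of them.
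   - Give $a_l$ the coefficient $\lambda_l$. Give the two chosen unit vectors coefficient zero, and every other $e_i$ in the group the coefficient $\xi_i-\lambda_l$.
   - Replace $\rho$ by $\rho-c_l\lambda_l$.

   If a required pair does not exist, or if $|\xi_0|>3N$, set all coefficients of the block to zero.
4. [Output] Undo the rescaling to obtain the rows of $X$. Set $D=I$ and $Y=V\Phi$.

For ternary factors, we round to a special set of numbers. Say that a finite set $\mathcal Q\subset\mathbb R$ has *cost at most $k$* if there are real $d_i$ and maps $x_i,y_i:\mathcal Q\to\{-1,0,1\}$ such that
$$uv=\sum_{i=1}^k d_i\,x_i(u)\,y_i(v)\qquad\text{for all }u,v\in\mathcal Q. \tag{2.2}$$
Any outer product of vectors with entries in $\mathcal Q$ is then exactly an SDD with $k$ columns.

EXAMPLE. The set $\{0,1,2,3\}$ has cost at most three. With binary expansions $u=u_0+2u_1$ and $v=v_0+2v_1$, Karatsuba's identity reads
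$$uv=3u_0v_0+6u_1v_1-2(u_0-u_1)(v_0-v_1).$$

**Algorithm T (ternary factors).** For each $j\le K$, take a set $\mathcal Q_j$ that meets every subinterval of $[-2,2]$ of length $\delta_j\le1/2$.

1. [Round] Round each entry of $u_j/\|u_j\|_\infty$ and $v_j/\|v_j\|_\infty$ to one of its two neighbors in $\mathcal Q_j$, independently and without bias.
2. [Expand] Expand the rounded outer product by (2.2), and multiply its weights by $\sigma_j\|u_j\|_\infty\|v_j\|_\infty$.

The output $B$ is the sum of these $K$ matrices.

## 3. Error analysis

THEOREM 3.1. *For every $A$, $K$ and $0<\epsilon\le1/2$ there is a real factorization $B=XY^T$ satisfying (1.1), with $\operatorname{rank}B\le K$, $k\le2K$ and*
$$s\le\big(K-\lfloor c\psi(\epsilon)K\rfloor\big)(m+n).$$

*Proof.* Transpose if necessary so that $m\ge n$, and apply Algorithm R. It gives $k=K+(\ell-1)h$, and each row of $X$ has at most $K-(\ell+1)h$ nonzeros. Hence $s\le(K-h)(m+n)$.

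First suppose that the vector $\xi$ being encoded is standard Gaussian. If $|\rho|\le3c_l$ before step $l$, then $|\rho|\le2c_l=3c_{l+1}$ afterwards. The squared error of a completed block is therefore at most $N^{-4}$ plus the squared gaps of its $\ell$ pairs.

The Gaussian density exceeds $1/20$ on $[-2,2]$. It is thus a mixture in which the uniform laws on $[1,2]$ and $[-2,-1]$ each have weight $1/20$. Except with probability $C\ell e^{-cN}$, every group has at least $N/40$ draws from each of these two laws, and $|\xi_0|\le3N$. By Cauchy–Schwarz, the exceptional event contributes at most $CN^{-4}$ to the expected squared error of the block.

The smallest gap among $N'$ uniform points in a unit interval exceeds $y$ with probability
$$(1-(N'-1)y)_+^{N'}\le e^{-N'(N'-1)y}.$$
For $N'\ge N/40$ its mean square is at most $CN^{-4}$. The total squared encoding error $\mathcal E(\xi)$ therefore satisfies
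$$\mathbb E\,\mathcal E(\xi)\le Ch\ell N^{-4}\le CKN^{-5}.$$

In the algorithm, a row $p$ of $P$ has a uniformly distributed direction. The density of $\chi_{K+2}$ at $\varrho$ is $\varrho^2/K$ times that of $\chi_K$. Undoing the rescaling multiplies the squared error by $\|p\|^2/\varrho^2$. So the expected squared error in this row is at most $C\|p\|^2N^{-5}$.

Finally, $(A-A_K)V=0$ gives $\|A-B\|_F^2=\|A-A_K\|_F^2+\|P-X\Phi^T\|_F^2$. Take $N=\lceil C\epsilon^{-2/5}\rceil$. □

The ternary analysis rests on the following theorem, proved in Section 4.

THEOREM 3.2. *For every $0<\delta\le1/2$ there is a finite set of cost at most $C\log(1/\delta)$ that meets every subinterval of $[-2,2]$ of length $\delta$.*

THEOREM 3.3. *For every $A$, $K$ and $\epsilon_1,\dots,\epsilon_K\in(0,1]$ there is an SDD $B$ of rank at most $K$ with*
$$\|A-B\|_F^2\le\|A-A_K\|_F^2+\sum_{j\le K}\epsilon_j^2\sigma_j^2,\qquad k\le C\sum_{j\le K}\log\frac{2\mu_j}{\epsilon_j}.$$

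*Proof.* Apply Algorithm T with $\delta_j=\epsilon_j/(2\mu_j)$ and the sets of Theorem 3.2. The bounds on $k$ and on the rank are immediate.

Two numbers in $[-1,1]$, rounded independently and without bias by at most $\delta\le1$, have a product of variance at most $2\delta^2+\delta^4\le3\delta^2$. Since $\mathbb EB=A_K$ and the $K$ summands are independent,
$$\mathbb E\|A-B\|_F^2\le\|A-A_K\|_F^2+3\sum_{j\le K}\sigma_j^2\mu_j^2\delta_j^2.$$
Some outcome does at least as well as the mean. □

The choice $\epsilon_j=\theta/\sigma_j$ gives (1.2). The choice $\epsilon_j=\epsilon$ gives (1.1) with $k\le CK\log(\mu/\epsilon)$, where $\mu=\max_{j\le K}\mu_j$.

## 4. Construction of the multiplication tables

The numbers in our tables will be built from values of differentials on a curve. Their codes will come from Taylor coefficients at rational points.

Keller and Pagano [12] and Chenal [5] recently constructed infinite towers over $\mathbb Q$ by the Golod–Shafarevich method. Lemma 4.1 is a construction of the same kind, and we do not claim the existence of such towers as new. We prove it because we need the integrality statement (c).

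Besides rigid GAGA and Hilbert's irreducibility theorem, we use four published facts.

**(F1)** (Golod–Shafarevich; see [15].) A pro-2 presentation of a finite 2-group on its minimal number $t\ge1$ of generators has more than $t^2/4$ relations.

**(F2)** (Specialization; [9, Exp. XIII].) Suppose finitely many rational punctures and a rational base point of $\mathbb P^1$ are distinct modulo an odd prime $p$. Then inertia at $p$ acts trivially on the geometric pro-2 fundamental group of the punctured line.

**(F3)** ([4, §7.2, Theorem 1].) Néron models commute with extensions of discrete valuation rings that preserve a uniformizer and have separable residue extension.

**(F4)** (Bost; see [8, Appendix].) The stable Faltings height of a $g$-dimensional abelian variety $J/\mathbb Q$ is at least $-Cg$. The height over $\mathbb Q$ is at least the stable height. Hence a generator $\alpha$ of the invariant $g$-forms on the Néron model satisfies $\int_{J(\mathbb C)}|\alpha\wedge\bar\alpha|\le C^g$.

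Fix a power of two $t$ so large that
$$t+2t\big(\pi(9t)+1\big)\le t^2/4, \tag{4.1}$$
where $\pi$ counts primes. This $t$ is an absolute constant. Put $a_i=i$ and $a_{t+i}=i+8t$ for $1\le i\le t$.

LEMMA 4.1. *For every power of two $N\ge2^t$ there is a field $L_N\subset\mathbb Q((z))$, Galois of degree $N$ over $\mathbb Q(z)$, such that:*

*(a) it is ramified exactly at the $2t$ points $z=1/a_i$, with index two;*

*(b) the fixed field of the Frattini subgroup of its Galois group is $L_{2^t}$;*

*(c) its elements integral over $\mathbb Q[z]$ lie in $\mathbb Z_p[[z]][1/p]$ for every prime $p$.*

*Proof.* Let $\Omega\subset\bar{\mathbb Q}((z))$ be the maximal pro-2 extension of $\bar{\mathbb Q}(z)$ unramified outside the points $1/a_i$. Its Galois group $\Delta$ has topological generators $\gamma_1,\dots,\gamma_{2t}$. The group $G_{\mathbb Q}=\mathrm{Gal}(\bar{\mathbb Q}/\mathbb Q)$ acts on $\Omega$ coefficientwise, and on $\Delta$ by conjugation.

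*The arithmetic action.* The Frattini quotient of $\Delta$ corresponds to the field generated by the series $\sqrt{(1-a_iz)/(1-a_1z)}$. These have rational coefficients, so $G_{\mathbb Q}$ acts trivially on that quotient. Its image in $\mathrm{Aut}(\Delta)$ is consequently a pro-2 group. By (F2) this image is unramified at all primes above $9t$. Its quadratic characters therefore factor through $\mathbb Q(\sqrt{-1},\sqrt p:p\le9t)$. By Burnside's basis theorem it has at most $\pi(9t)+1$ topological generators $\tau_j$.

*A 2-adic quotient.* Let $\Gamma$ be the pro-2 group $\langle h_1,\dots,h_t\mid h_i^2=1\rangle$. We realize it by Harbater's patching method [10], working over $\mathbb C_2$ in the coordinate $w=1/z$.

The discs $\mathcal D_i=\{|w-i|_2\le|t|_2\}$, $1\le i\le t$, are disjoint, and $\mathcal D_i$ contains $a_i$ and $a_{t+i}$. Let $\mathcal U$ be the complement in $\mathbb P^1$ of the open discs $|w-i|_2<|t|_2$. On $\mathcal U\cap\mathcal D_i$, the function
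$$(w-a_i)(w-a_{t+i})=(w-i)^2\Big(1-\frac{8t}{w-i}\Big)$$
is the square of a unit, because $\sqrt{1+8y}$ converges for $|y|_2\le1$.

Let $H$ be a finite quotient of $\Gamma$ in which every $h_i$ survives. Over $\mathcal U$ take the trivial $H$-cover. Over $\mathcal D_i$ take the $H$-cover induced through $\langle h_i\rangle$ from the double cover $y^2=(w-a_i)(w-a_{t+i})$. These covers glue along $\mathcal U\cap\mathcal D_i$. The result is connected because the $h_i$ generate $H$, and algebraic by rigid GAGA.

Point the covers on the identity sheet. They are compatible as $H$ varies. Since the geometric fundamental group is unchanged by extension from $\bar{\mathbb Q}$ to $\mathbb C_2$, they define a surjection $\Delta\to\Gamma$. All of them split over $\mathcal U$, which contains the disc $|z|_2<1$.

*The tower.* Let $G$ be the quotient of $\Gamma$ obtained by killing the images of all $\tau_j(\gamma_i)\gamma_i^{-1}$. These lie in the Frattini subgroup. Thus $G$ needs $t$ generators and has at most $t+2t(\pi(9t)+1)$ relations. By (4.1) and (F1), it is infinite.

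For each $N$ choose an open normal subgroup of index $N$ in $G$, contained in its Frattini subgroup. Let $\bar L_N\subset\Omega$ be the corresponding field. The map $\Delta\to G$ is invariant under every $\tau_j$, hence under $G_{\mathbb Q}$. So $G_{\mathbb Q}$ preserves $\bar L_N$ and commutes with its Galois group. By Galois descent, $L_N=\bar L_N\cap\mathbb Q((z))$ is Galois over $\mathbb Q(z)$ with the same group.

Property (b) holds by construction. Property (a) holds because each $h_i$ survives in the Frattini quotient.

*Integrality.* We claim that the elements of $L_N$ are meromorphic on every disc $|z|_p\le\rho<1$ over $\mathbb C_p$. For $p=2$ this follows from the splitting over $\mathcal U$.

For odd $p$, write $L_N$ as a chain of quadratic extensions and use induction. Suppose the next step adjoins $\sqrt f$, where $f$ is meromorphic on the disc. The disc contains no branch point, so all zeros and poles of $f$ in it have even order. Weierstrass preparation gives $f=r^2(1+y)$, with $r\in\mathbb C_p(z)$ and $y$ analytic of supremum norm less than one. The binomial series for $\sqrt{1+y}$ converges, which proves the claim.

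An element integral over $\mathbb Q[z]$ satisfies a monic equation whose coefficients are bounded on $|z|_p<1$. It is therefore analytic and bounded there, so its Taylor coefficients are $p$-adically bounded. This is (c). □

Let $\mathcal C$ be the smooth projective curve with function field $L_N$, and put $H=\mathrm{Gal}(L_N/\mathbb Q(z))$. The curve is geometrically connected and has $N$ rational points above $z=0$. The expansions of $f\in L_N$ at these points are the series $\sigma f$, $\sigma\in H$. By Riemann–Hurwitz, the genus satisfies
$$2g-2=(t-2)N,\qquad N\le g\le tN. \tag{4.2}$$

LEMMA 4.2. *There are at least $2^N$ holomorphic differentials $f\,dz$ on $\mathcal C$, defined over $\mathbb Q$, with the following properties. Each $\sigma f$ lies in $\mathbb Z[[z]]$, its first $2t$ coefficients are at most $C$ in absolute value, and*
$$\sum_{\sigma\in H}|(\sigma f)(\zeta)|^2\le CN\qquad\text{for }|\zeta|\le1/(18t). \tag{4.3}$$

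*Proof.* Embed $\mathcal C$ in its Jacobian $J$ using a rational point. Let $\Lambda$ be the rank-$g$ lattice of differentials pulled back from invariant differentials on the Néron model $\mathcal J/\mathbb Z$.

*Integrality.* Let $\omega=f\,dz\in\Lambda$ and put $P(z)=\prod_i(1-a_iz)$. By Lemma 4.1(a), $Pf$ has no poles above finite $z$, so it is integral over $\mathbb Q[z]$. Since $P$ is a unit in $\mathbb Z[[z]]$, part (c) gives $\sigma f\in\mathbb Z_p[[z]][1/p]$.

The ring $\mathcal R=\mathbb Z_p[[z]]_{(p)}$ is a discrete valuation ring with uniformizer $p$. Its residue field $\mathbb F_p((z))$ is separable over $\mathbb F_p$. By (c), the expansion $\sigma$ defines a point of $J$ over the fraction field of $\mathcal R$. By (F3), this point extends to $\operatorname{Spec}\mathcal R\to\mathcal J$. Pull back $\omega$ and contract with the derivation $d/dz$ of $\mathcal R$. This gives $\sigma f\in\mathcal R$.

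Together these inclusions give $\sigma f\in\mathbb Z_p[[z]]$ for every $p$. Hence $\sigma f\in\mathbb Z[[z]]$.

*Size.* Give $\Lambda\otimes\mathbb R$ the norm $\|\omega\|^2=\frac i2\int_{\mathcal C(\mathbb C)}\omega\wedge\bar\omega$. The Gram determinant of a basis of $\Lambda$ equals $2^{-g}$ times the integral in (F4). So $\Lambda$ has covolume at most $C^g$.

The complex disc $|z|<\rho=1/(9t)$ contains no branch point, and its preimage consists of $N$ disjoint copies. Writing $\sigma f=\sum_jc_{\sigma j}z^j$, we obtain
$$\|\omega\|^2\ge\pi\sum_{\sigma,j}\frac{c_{\sigma j}^2\rho^{2j+2}}{j+1}. \tag{4.4}$$
In particular, the map $\omega\mapsto(c_{\sigma j})_{j<2t}\in\mathbb R^{2tN}$ has norm at most $C$.

By averaging and (4.2), some ball of radius $R\sqrt N$ contains at least $(R/C_1)^g$ points of $\Lambda$. Their coefficient vectors lie in a ball of radius $CR\sqrt N$. By a volume comparison, this ball meets at most $C_2^N$ cubes of a grid of side $R$. Here $C_1,C_2\ge1$ do not depend on $R$.

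Take $R=2C_1C_2$. Then one cube receives at least $2^N$ lattice points. Subtract one of these points from all of them. The resulting differentials have their first $2t$ coefficients bounded by $R$, and norm at most $2R\sqrt N$. Now (4.3) follows from (4.4) and Cauchy–Schwarz. □

LEMMA 4.3. *For each $N$ as above there is a set $\mathcal A\subset\mathbb R$ of cost at most $CN$, with at least $2^{N/t}$ elements, whose pairwise distances lie in $[C^{-N},C^N]$.*

*Proof.* By Hilbert's irreducibility theorem, fix $t$ distinct points $\zeta=1/q$, with integers $q\ge18t$, above each of which $L_{2^t}$ has a single place. These points do not depend on $N$.

By Lemma 4.1(b), a decomposition group above such a $\zeta$ surjects onto the Frattini quotient of $H$, so it equals $H$. The $N$ points of $\mathcal C$ above $\zeta$ are therefore conjugate over $\mathbb Q$. For a holomorphic differential $f\,dz$ over $\mathbb Q$, the numbers $(\sigma f)(\zeta)$ are thus all zero or all nonzero.

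Since $tN>2g-2$, such a differential is determined by the $t$ real numbers $f(\zeta)$. For one of the points $\zeta$, the differentials of Lemma 4.2 consequently give at least $2^{N/t}$ distinct values. Let $\mathcal A$ be this set of values. By (4.3), its diameter is at most $C\sqrt N$.

*Separation.* Let $f\,dz$ be a difference of two of these differentials, with $f(\zeta)\ne0$. The norm $F=\prod_\sigma P\,\sigma f$ belongs to $\mathbb Q[z]\cap\mathbb Z[[z]]=\mathbb Z[z]$. Its degree is at most $2tN$, since $f$ is regular above infinity. Also $F(\zeta)\ne0$ and $|P(\zeta)|\le1$. Hence
$$\prod_\sigma|(\sigma f)(\zeta)|\ge|F(\zeta)|\ge q^{-2tN}.$$
By (4.3) and the arithmetic–geometric mean inequality, the factors with $\sigma\ne1$ have product at most $C^N$. Thus $|f(\zeta)|\ge C^{-N}$.

*Cost.* Since $2tN>4g-4$, a holomorphic quadratic differential $\phi\,dz^2$ is determined by the first $2t$ coefficients of all the $\sigma\phi$. So $\phi(\zeta)$ is a fixed real linear combination of these $2tN$ coefficients.

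Take $\phi=f_1f_2$ with $f_1,f_2$ from Lemma 4.2. Each of these coefficients is a sum of at most $2t$ products of a coefficient of $\sigma f_1$ and a coefficient of $\sigma f_2$. Each factor is a bounded integer, hence a sum of boundedly many ternary numbers. Choose one differential for each element of $\mathcal A$ and expand. This gives (2.2) with at most $CN$ terms. □

The set $\mathcal A$ may have large gaps. We fill them with a bounded number of random dilates, using the Fourier method familiar from projection theorems.

LEMMA 4.4. *For every $\kappa\ge1$ there are constants $r$ and $C_\kappa$ with the following property. Let $\mathcal A\subset\mathbb R$ have $M\ge2$ elements, and let its diameter be at most $M^\kappa$ times its smallest gap. Then some set $\sum_{i=1}^r\lambda_i(\mathcal A-\mathcal A)$ meets every subinterval of $[-2,2]$ of length $C_\kappa/M$.*

*Proof.* Normalize so that $\mathcal A\subset[0,1]$ has gaps at least $M^{-\kappa}$, and put $\alpha=1/(2\kappa)$. Among closed intervals of length at least $M^{-\kappa}$, choose $I$ to maximize $\#(\mathcal A\cap I)/|I|^\alpha$. Comparison with $[0,1]$, together with the gap condition, gives
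$$\sqrt M\le\#(\mathcal A\cap I)\le2M^\kappa|I|.$$
Let $W=(a-a')/|I|$, with $a,a'$ independent and uniform in $\mathcal A\cap I$. For $\rho\ge M^{-1/2}$, intervals of length $2\rho|I|$ are admissible in the maximization. Hence $\Pr(|W|\le\rho)\le2\rho^\alpha$.

The characteristic function $\varphi$ of $W$ is nonnegative. Let $\lambda$ be uniform in $[0,1]$, let $|y|\ge1$, and put $\rho=\min(|y|,M)^{-1/2}$. Then
$$\mathbb E_\lambda\varphi(\lambda y)=\mathbb E\frac{\sin yW}{yW}\le2\rho^\alpha+\frac1{|y|\rho}\le3\rho^\alpha.$$

Take $r=\lceil8/\alpha\rceil$ and independent copies $\lambda_i,W_i$. Let $Z$ be $\sum_i\lambda_iW_i$ plus four independent uniform variables on $[-1/M,1/M]$. Given the $\lambda_i$, its characteristic function is
$$\Psi(y)=\Big(\frac{\sin(y/M)}{y/M}\Big)^4\prod_i\varphi(\lambda_iy)\ge0.$$
The preceding estimate gives $\mathbb E\Psi(y)\le3^r|y|^{-4}$ for $|y|\ge1$. We can therefore fix the $\lambda_i$ so that $\int|y|\Psi(y)\,dy$ is bounded in terms of $\kappa$.

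The density of $Z$ is then Lipschitz, with a constant depending only on $\kappa$. It is supported in $[-r-2,r+2]$, and it is maximal at zero because $\Psi\ge0$. Its value at zero is thus at least $1/(2r+4)$, so it is positive on an interval $[-c_\kappa,c_\kappa]$. Every point of that interval lies within $4/M$ of a possible value of $\sum_i\lambda_iW_i$. Rescale by $2/c_\kappa$. □

*Proof of Theorem 3.2.* The sets of Lemma 4.3 satisfy the hypothesis of Lemma 4.4 with an absolute $\kappa$. Write each element of the resulting set as a combination, with fixed coefficients, of $2r$ elements of $\mathcal A$. Expanding products shows that this set has cost at most $4r^2CN$.

Take the least admissible $N$ with $C_\kappa2^{-N/t}\le\delta$. Then $N\le C\log(1/\delta)$. □

## 5. Lower bounds

When $k$ is unrestricted, the position of a single nonzero can carry many bits, so direct counting is insufficient. We use the information method of communication complexity [3]. The random choice in Lemma 5.1 adapts an idea of Håstad and Wigderson [11] for sparse set disjointness.

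**The test matrix.** Fix $\sigma_1\ge\dots\ge\sigma_K\ge\theta>0$ and put $\Sigma=\operatorname{diag}(\sigma_j)$. Let $\xi,\eta$ be independent standard Gaussian vectors in $\mathbb R^K$.

Divide the $j$th axis into $M_j=\lceil C(\sigma_j/\theta)^4\rceil$ intervals of equal Gaussian measure. Let $\hat\xi_j$ be the conditional mean of $\xi_j$ on its interval, rescaled to variance one. Define $\hat\eta_j$ in the same way.

Before rescaling, the bounded intervals contribute $O(M_j^{-1}\log M_j)$ to the mean square rounding error. The two tails contribute $O(M_j^{-1/2})$ by Cauchy–Schwarz. Rescaling at most doubles the mean square error. For large $C$ we thus have $\|\hat\xi_j-\xi_j\|_{L^2}\le\theta/(2\sigma_j)$, and hence
$$\mathbb E\big(\xi^T\Sigma\eta-\hat\xi^T\Sigma\hat\eta\big)^2\le K\theta^2.$$

Let $A(\Sigma,\theta)$ be the square matrix of order $n=\prod_jM_j$ with entries $\hat\xi^T\Sigma\hat\eta/n$, indexed by the possible values of $\hat\xi$ and $\hat\eta$. The vectors $\hat\xi_j/\sqrt n$ are orthonormal. So the nonzero singular values are exactly the $\sigma_j$, and $\mu_j\le M_j$.

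Suppose that $\|A(\Sigma,\theta)-XDY^T\|_F^2\le K\theta^2$. Let $x$ and $y$ be the rows of $X$ and $Y$ selected by $\xi$ and $\eta$. By the triangle inequality,
$$\mathbb E\big(\xi^T\Sigma\eta-n\,x^TDy\big)^2\le4K\theta^2. \tag{5.1}$$
Put
$$p_i=\Pr(x_i\ne0),\quad q_i=\Pr(y_i\ne0),\quad r_i=p_iq_i,\quad\delta_i=p_i+q_i-2r_i,$$
so that $s=n\sum_i(p_i+q_i)$. Write $\mathsf h$ for binary entropy, with natural logarithms. It is subadditive and satisfies $\mathsf h(r)\le r\log(1/r)+r\le2\sqrt r$.

LEMMA 5.1. *There is a finitely valued random variable $Z$ that determines the set $\{i:x_iy_i\ne0\}$, given which $\xi$ and $\eta$ are independent, and for which*
$$\mathcal I:=I(\xi;Z)+I(\eta;Z)\le\sum_i\big(\mathsf h(r_i)+\delta_i\log2\big). \tag{5.2}$$
*For ternary factors, $Z$ can also be made to determine $x^TDy$, with (5.2) replaced by $\mathcal I\le2s/n$.*

*Proof.* Given $(\xi,\eta)$, choose the $Z_i$ independently. If $x_iy_i\ne0$, put $Z_i=*$. Otherwise let $Z_i$ name a side, left or right, whose entry is zero, using a fair coin if both are zero.

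The probability of "left" is $\mathbf 1[x_i=0]\,(1-\frac12\mathbf 1[y_i=0])$. This is a function of $\xi$ times a function of $\eta$, and the same is true of the other outcomes. Thus $\xi$ and $\eta$ are independent given $Z$, and $\mathcal I=I(\xi,\eta;Z)$.

Mutual information is at most the expected relative entropy of the conditional law of $Z$ with respect to any fixed law. Use the product law that gives $*$ mass $r_i$ and each side mass $(1-r_i)/2$. This yields (5.2).

In the ternary case replace $*$ by the pair $(x_i,y_i)$, and give each pair reference mass $r_i/4$. The $i$th term becomes $\mathsf h(r_i)+(p_i+q_i)\log2$. This is at most $2(p_i+q_i)$, because $2\sqrt{r_i}\le p_i+q_i$. □

THEOREM 5.2. *Let $\sigma_K\ge4\theta$. Every SDD $B$ with $\|A(\Sigma,\theta)-B\|_F^2\le K\theta^2$ satisfies*
$$s\ge\frac n4\sum_{j\le K}\log\frac{\sigma_j}\theta,\qquad k\ge\frac18\sum_{j\le K}\log\frac{\sigma_j}\theta.$$
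*Theorem 3.3 attains both bounds up to an absolute constant.*

*Proof.* Let $S,S'$ be the covariance matrices of $\xi,\eta$ given $Z$. A Gaussian maximizes entropy for a given covariance, so $\mathbb E\log\det(SS')\ge-2\mathcal I$.

Given $Z$, the value $x^TDy$ is constant. The conditional mean square error in (5.1) is therefore at least
$$\operatorname{Var}(\xi^T\Sigma\eta\mid Z)\ge\operatorname{tr}(S\Sigma S'\Sigma)\ge K\big(\det(SS')\det\Sigma^2\big)^{1/K}.$$
Jensen's inequality gives $4\theta^2\ge e^{-2\mathcal I/K}(\det\Sigma)^{2/K}$. Hence
$$\frac{2s}n\ge\mathcal I\ge\sum_j\log\frac{\sigma_j}{2\theta}\ge\frac12\sum_j\log\frac{\sigma_j}\theta.$$
The bound on $k$ follows from $s\le2nk$. The last assertion follows from (1.2) and $\mu_j\le C(\sigma_j/\theta)^4$. □

THEOREM 5.3. *Let $0<\epsilon\le1/2$ and $A=A(I_K,\epsilon)$. Every real factorization with $\|A-XDY^T\|_F\le\epsilon\|A\|_F$ has*
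$$s\ge(1-C\psi(\epsilon))\,2nK.$$
*If $k\le K$, then $s\ge(1-C\epsilon^{2/3})\,2nK$.*

*Proof.* Write $s=2nK(1-\tau)$, and assume $\tau>0$. Define $\beta\le1$ by $\sum_ir_i=(1-\beta)K$. Then $\sum_i\delta_i=2(\beta-\tau)K$, so $\beta\ge\tau$.

*Error in terms of information.* Given $Z$, let $S,S'$ now be the second moment matrices of $\xi,\eta$. Let $\mathcal D$ be the sum of the relative entropies of their conditional laws with respect to the standard Gaussian. Then $\mathbb E\mathcal D=\mathcal I$. The Gaussian entropy bound gives
$$2\mathcal D\ge\sum_\lambda(\lambda-1-\log\lambda),$$
where the sum runs over the eigenvalues of $S$ and of $S'$, and every term is nonnegative.

Consequently, the $w$ smallest eigenvalues of $S$ and the $w$ smallest of $S'$ have total product at least $e^{-2w-2\mathcal D}$. The same lower bound holds for the product of the $w$ smallest eigenvalues of $SS'$. This follows by submultiplicativity of the norm on the $w$th exterior power of $S^{-1/2}S'^{-1/2}$.

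Given $Z$, the kernel $\xi^T\eta$ has the eigenvalues of $SS'$ as its squared singular values. The kernel $n\,x^TDy$ has rank at most $\#\{i:x_iy_i\ne0\}$. Put $w=(K-\#\{i:x_iy_i\ne0\})_+$. By Eckart–Young and the arithmetic–geometric mean inequality, the conditional error is at least $e^{-2}we^{-2\mathcal D/w}$, read as zero when $w=0$.

This function is jointly convex in $(w,\mathcal D)$ and increasing in $w$. Since $\mathbb Ew\ge\beta K$, (5.1) yields
$$4\epsilon^2\ge e^{-2}\beta\exp\Big(-\frac{2\mathcal I}{\beta K}\Big). \tag{5.3}$$

*Information in terms of sparsity.* We have $\delta_i\ge2\sqrt{r_i}(1-\sqrt{r_i})$. If $r_i\le1/2$, this gives $\mathsf h(r_i)\le4\delta_i$.

At most $2K$ indices have $r_i>1/2$. For these, $(1-p_i)(1-q_i)\le(1-\sqrt{r_i})^2\le\delta_i^2$. Since $1-r_i=\delta_i+(1-p_i)(1-q_i)$,
$$\mathsf h(r_i)\le\mathsf h(\delta_i)+2\delta_i\le\delta_i\log(1/\beta)+\beta+2\delta_i.$$
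Summing in (5.2) gives
$$\frac{\mathcal I}{\beta K}\le2\Big(1-\frac\tau\beta\Big)\log\frac1\beta+12.$$
Substitution in (5.3) now gives
$$C\epsilon^2\ge\beta^5\exp\Big(\frac{4\tau}\beta\log\frac1\beta\Big).$$
First, this implies $\beta\le C\epsilon^{2/5}$, so $\log(1/\beta)\ge\frac15\log(1/\epsilon)$ for small $\epsilon$. Second, $e^a\ge(a/5)^5$ shows that $\tau\log(1/\beta)\le C\epsilon^{2/5}$. Hence $\tau\le C\psi(\epsilon)$. For $\epsilon$ bounded away from zero the assertion is trivial.

*The case $k\le K$.* Add zero columns to make $k=K$. Then $\sum_i(1-r_i)=\beta K$ and $\delta_i\le1-r_i$. By concavity of $\mathsf h$,
$$\mathcal I\le\beta K\big(\log(1/\beta)+2\big).$$
Now (5.3) gives $\tau\le\beta\le C\epsilon^{2/3}$. □

Finally, coherence cannot be removed from the bound on $k$ in Theorem 3.3. The proof is the distinct-sums count familiar from coin weighing.

THEOREM 5.4. *For all $K,J\ge1$ there is a rank-$K$ matrix $A$ with $\mu\le8^J$ such that every SDD $B$ with $\|A-B\|_F\le\|A\|_F/8$ has*
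$$k\ge\frac{KJ}{32\log(2J+1)}.$$

*Proof.* Let $U$ have the rows $8^{-j}a/\sqrt{J2^K}$, each repeated $64^j$ times, for $1\le j\le J$ and $a\in\{\pm1\}^K$. Let $V$ have the rows $a/\sqrt{2^K}$. Both have orthonormal columns, and $A=UV^T$ has $\mu\le8^J$.

The rows of $\sqrt{J2^K}\,BV$ belong to the image $\mathcal T$ of $\{-1,0,1\}^k$ under one linear map. Also $\|U-BV\|_F^2\le K/64$. Apply Markov's inequality twice. For at least $J/2$ values of $j$, at least half of the vectors $8^{-j}a$ lie within $8^{-j}\sqrt K/4$ of $\mathcal T$.

A Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of the sign vectors. For each such $j$, greedily select well-approximated sign vectors at pairwise Hamming distance above $K/4$. Take their approximants and add the zero vector. This gives at least $1+e^{K/8}/2\ge e^{K/16}$ points of $\mathcal T$, with pairwise distances between $\frac12\,8^{-j}\sqrt K$ and $\frac52\,8^{-j}\sqrt K$.

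Since $\frac52\cdot\frac17<\frac12$, the sums formed by choosing one point at each of these scales are distinct. Each sum is the image of a vector in $\{-J,\dots,J\}^k$. Thus $e^{KJ/32}\le(2J+1)^k$. □

## 6. A variation with row and column scalings

Recent compression formats place diagonal scalings outside the discrete factors [14]. Such scalings remove the dependence on coherence.

THEOREM 6.1. *For every $A$, $K$ and $0<\epsilon\le1/2$, there are diagonal $S,D,T$ and ternary $X,Y$ with $k\le CK\log(1/\epsilon)$ such that $B=SXDY^TT$ satisfies (1.1).*

*Proof.* We use a three-part Kashin splitting, a device of Krivine. By Kashin's theorem (see [2]), a random subspace of dimension $2K$ in $\mathbb R^{3K}$ satisfies $\|w\|_1\ge c\sqrt K\|w\|_2$ for all its vectors, with probability above $1/2$. So there is an orthogonal splitting $\mathbb R^{3K}=E_0\oplus E_1\oplus E_2$ into $K$-dimensional parts such that this inequality holds on both $E_1^\perp$ and $E_2^\perp$.

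By duality, every $p\in E_0$ can be shifted by an element of $E_1$ to have maximum norm at most $C\|p\|_2/\sqrt K$. The same holds with $E_2$.

Write $A_K=PQ^T$, with columns $\sqrt{\sigma_j}\,u_j$ and $\sqrt{\sigma_j}\,v_j$, and regard the rows as elements of $E_0$. Shift the rows of $P$ along $E_1$ and those of $Q$ along $E_2$. Their inner products are unchanged. Hence $A_K=S\hat P\hat Q^TT$, where $\hat P,\hat Q$ have $3K$ columns with entries in $[-1,1]$, and
$$\|S\|_F^2,\ \|T\|_F^2\le\frac CK\sum_{j\le K}\sigma_j.$$

Round $\hat P$ and $\hat Q$ as in Algorithm T, using the set of Theorem 3.2. The result is unbiased, with total variance at most
$$9K\delta^2\|S\|_F^2\|T\|_F^2\le C\delta^2\|A_K\|_F^2.$$
Take $\delta=c\epsilon$. □

## 7. Concluding remarks

For real factors and large $K$, we have found the order of the worst-case saving in (2.1), and shown that extra columns are needed to attain it. For ternary factors and polynomially bounded coherence, we have found the worst-case order of both the number of columns and the number of nonzeros. Three questions remain.

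1. The constant in Theorem 3.2 is astronomically large, and we give no efficient procedure for building the tables. A practical construction of linear cost would be valuable.
2. At a fixed small accuracy, the worst-case number of ternary columns lies between orders $K\log\mu/\log\log\mu$ and $K\log\mu$. We have not closed this gap.
3. Our lower bounds use matrices of order exponential in $K$. Some gap between $n$ and $K$ is needed, since one factor can be the identity when $n=K$. We do not know the smallest order for which the bounds hold.
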